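# Committee polyhedral separability: conditional lower bounds on the time of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** For $m$ points in general position in $\mathbb R^n$, Khachay (2015) approximated the minimum affine separating committee within $O(\sqrt{m\ln m/n})$ in time about $m^{n+4}$. He asked whether the exhaustive search behind this time can be made more efficient. We show that the possible gain is limited. For $0<\alpha<1/2$, ratio $O(m^{1-\alpha})$ is attainable in randomized time $n^{O(n)}m^{\alpha n+O(1)}$. If Learning with Errors is exponentially hard, no algorithm working in all dimensions attains this ratio in time $2^{\mathrm{poly}(n)}m^{o(\alpha n/\log n)}$. Two further bounds assume the randomized Exponential Time Hypothesis instead. In every large fixed dimension, finding a hyperplane with edge above $m^{-1/2}\ln m$ takes time $m^{\Omega_\varepsilon(n/\log n)}$, even if edge $m^{-\varepsilon}$ is promised. Also, no algorithm working in all dimensions finds committees of length $\mathrm{poly}(OPT)\,m^{1/2-\varepsilon}$ in time $2^{\mathrm{poly}(n)}m^{n^{1-\varepsilon}}$.

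**Keywords** Affine committees · Approximability · Fine-grained complexity · Weak learning

## 1 Introduction

Two disjoint finite sets that no hyperplane separates can still be separated by the majority vote of several hyperplanes (Mazurov 1971). The Minimum Affine Separating Committee (MASC) problem asks for the least number $OPT$ of voters. Its restriction to $m$ points in general position in $\mathbb R^n$ is denoted by MASC-GP($n$).

Mazurov's algorithm is polynomial in both $m$ and $n$, but its approximation ratio is only $O(m/n)$. The BoostedCommittee algorithm of Khachay (2015) returns a committee of length $O(OPT^2\ln m)$ and has ratio $O(\sqrt{m\ln m/n})$, but takes time about $m^{n+4}$. Khachay traced this increase to Step 2 of his committee construction game, where all affine classifiers are searched. His first open question asks for a more efficient search.

There is room for hope here, since boosting does not need the best classifier. If the best edge is $\gamma$, a classifier with edge $\gamma^{10}$ still leads to a committee of length $\mathrm{poly}(OPT)\ln m$. One could also abandon boosting altogether. We give conditional lower bounds against both possibilities.

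(i) Under an exponential lattice hypothesis, we determine the cost of ratio $O(m^{1-\alpha})$ for each $\alpha<1/2$. For algorithms that work in all dimensions and may spend an extra factor $2^{\mathrm{poly}(n)}$, the exponent of $m$ lies between $\Omega(\alpha n/\log n)$ and $\alpha n+O(1)$ (Theorems 1 and 2).

(ii) Under the randomized Exponential Time Hypothesis (ETH), Step 2 takes time $m^{\Omega(n/\log n)}$ in every large fixed dimension. This remains true if the edge may be raised to any fixed power (Theorem 3).

(iii) Under randomized ETH, an algorithm as in (i) needs exponent $n^{1-o(1)}$ to return a committee of length polynomial in $OPT$ and $\ln m$ (Theorem 4).

Section 2 reviews earlier work, Sect. 3 fixes the notation and hypotheses, and Sect. 4 collects the tools. Result (i) is presented in Sect. 5, and results (ii) and (iii) in Sect. 6. Section 7 lists the remaining questions. Proofs are in the appendices.

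## 2 Related work

The MASC problem is not in Apx unless $P=NP$ (Khachai 2008), and MASC-GP($n$) is $NP$-hard for each $n>1$ (Khachay and Poberii 2009). We know of no published lower bound that relates a polynomial approximation ratio for this problem to the exponent of the running time.

The search at Step 2 is known in computational geometry as maximum halfspace discrepancy. In fixed dimension, additive error $\eta$ is achievable in time $\tilde O(m+\eta^{-n})$ (Matheny and Phillips 2021). Our Theorem 1 is a simple combination of this sampling idea with boosting. Ferreira Pinto et al. (2026) and Munteanu et al. (2026) proved lower bounds of roughly $\eta^{-n/2}$ from the $k$-SUM conjecture. The latter paper also obtains $\eta^{-n}$ from a conjecture on affine degeneracy testing. These bounds concern exact or additive approximation and do not exclude a fast search that loses a power of the edge. Theorem 3 excludes it, at the price of a logarithm in the exponent. Guruswami and Raghavendra (2009) proved $NP$-hardness with a large gap, necessarily in unbounded dimension.

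Lattice assumptions were applied to learning combinations of halfspaces by Klivans and Sherstov (2009) and, in exponential form, by Tiegel (2024). Trading dimension for the size of numbers is the idea of Brakerski et al. (2013). Our reduction in Sect. 5 joins the overlapping noise of Goldreich and Goldwasser (2000) with the positive definite certificates of Aharonov and Regev (2005). Aggarwal et al. (2023) studied both of these at the exponential time scale. Our reduction is classical, starts from a worst-case problem, and works even when $n$ is constant.

In Sect. 6, the use of algebraic-geometry codes to obtain a gap from ETH follows Bitansky et al. (2024). Encoding labels by linear equations is due to Arora et al. (1997), and multiplying parity tests is standard (see Håstad and Venkatesh 2004). The additional ingredient in Theorem 3 is a signed mixture of tests that cancels sums of several labels. It resembles Pisier's approximation of the Rademacher projection (see Pisier 1989). It keeps the reduction of linear size, which is what allows a fixed dimension.

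## 3 Problem statement

We write $\log$ for the binary logarithm and put $\operatorname{sign}0=-1$. A *sample* consists of examples $(x_i,y_i)\in\mathbb Q^n\times\{-1,1\}$, $i=1,\dots,m$, where $m>n\ge2$. It is in *general position* if any $n+1$ of its points are affinely independent.

A *classifier* is a function $\varphi(x)=\operatorname{sign}(c^Tx-c_0)$. On a finite set, we may assume that $c^Tx\neq c_0$, so $-\varphi$ is also a classifier. The *edge* of $\varphi$ under a probability vector $\chi$ is $\sum_i\chi_iy_i\varphi(x_i)$. Unless stated otherwise, $\chi$ is uniform. A *committee* of length $q$ is a sequence of classifiers $\varphi_1,\dots,\varphi_q$ such that $y_i\sum_j\varphi_j(x_i)>0$ for all $i$.

**Problem 1 (MASC-GP)** Given a sample in general position, find a committee of the minimum length $OPT$.

Algorithms may be randomized, with success probability $2/3$. We raise this probability by repetition without further comment. An algorithm is *uniform* if it works for all $n$ and the constants in its bounds do not depend on $n$. All our hard samples have coordinates of $O(n\log m)$ bits, and the running times in the lower bounds refer to such samples.

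**Hypothesis 1 (randomized ETH)** For some $\delta>0$, satisfiability of 3-CNF formulas with $v$ clauses cannot be decided in randomized time $O(2^{\delta v})$.

Counting clauses instead of variables is justified by Impagliazzo et al. (2001). The second hypothesis concerns the following form of the closest vector problem.

**Problem 2 (Gap Subset Sum, GSS($K,R$))** The input is $a\in\mathbb Z^d$ and $b\in\mathbb Z$, with all entries at most $2^{d^2}$ in absolute value. It is *close* if $a^Tz=b$ has an integer solution with $\|z\|_\infty\le R$. It is *far* if there is no integer solution with $\|z\|_\infty\le KR$. Distinguish these cases.

**Hypothesis 2** For some $\delta>0$, GSS($d,d^2$) cannot be solved in randomized time $O(2^{\delta d})$.

**Remark 1** Hypothesis 2 follows from the exponential hardness of Learning with Errors (LWE) with polynomial modulus. Consequently, it holds unless the $k^8$-approximate shortest vector problem (GapSVP) in dimension $k$ has quantum $O(2^{\delta k})$-time algorithms for every $\delta>0$. Appendix 1 gives the details.

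## 4 Known results and auxiliary facts

We use the following published results.

**Property 1** (Khachai and Rybin 1998) For a sample in general position, Mazurov's algorithm finds a committee of length $O(m/n)$ in polynomial time.

**Property 2** (Freund 1995; Khachay 2015, Lemma 1 and Remark 4) For every $\chi$, some classifier has edge at least $1/OPT$. Conversely, let $0<\gamma<1/2$. The multiplicative weights method returns a committee after $\lceil\gamma^{-2}\ln(m+1)\rceil$ rounds, provided that each round supplies a classifier of edge at least $2\gamma$ under the current weights.

**Property 3** (Cover 1965) Classifiers induce at most $2\sum_{i\le n}\binom{r-1}{i}$ sign patterns on $r$ points. For $r>n$, this is at most $\min\{r^{n+1},2(er/n)^n\}$.

**Property 4** (Blumer et al. 1989) Fix a distribution on $\mathbb R^n$, a classifier $\varphi^*$ and $0<\eta\le1/2$. Draw $r=O((n/\eta)\ln(1/\eta))$ points. With probability at least $1/2$, every classifier that agrees with $\varphi^*$ on them differs from it on a set of measure at most $\eta$.

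**Property 5** (Vapnik and Chervonenkis 1971) For $m$ independent copies of an example $(x,y)$, with probability at least $0.99$ the edge of every classifier $\varphi$ is within $O(\sqrt{n\ln m/m})$ of $\mathbb E\,y\varphi(x)$.

To reach general position, we use a *$\rho$-perturbation*. It adds to each coordinate of each point an independent uniform element of $\{\rho j/J: j\in\mathbb Z,\ |j|\le J\}$, where $J=50nm^{n+1}$. Each of the at most $m^{n+1}$ determinants expressing affine dependence is a nonzero polynomial of degree $n$ in the added numbers. By the Schwartz–Zippel lemma, the result is in general position with probability at least $0.99$.

Our short committees are built from periodic functions.

**Definition 1** A *wave* is a function $\cos(2\pi\theta^Tx)$ or $\operatorname{sign}\cos(2\pi\theta^Tx)$, where $\theta\in[0,1]^n$.

**Lemma 1** *Let $N$ be a positive integer.*

1. *On a finite subset of $[-N,N]^n$, each wave is a linear combination of classifiers whose coefficients have absolute sum at most $5nN$.*
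2. *Let $F$ be a linear combination of waves whose coefficients have absolute sum at most 1. If a sample lies in $[-N,N]^n$ and $y_iF(x_i)\ge\beta>0$ for all $i$, then $OPT=O((nN/\beta)^2\ln m)$.*

The proof is in Appendix 2.

## 5 The cost of an approximation ratio

### 5.1 Upper bound

**Algorithm 1** SampledCommittee

*Input:* a sample in general position and a number $1\le S\le m$.

1. Run Mazurov's algorithm.
2. For each integer $1\le s\le S$, run the multiplicative weights method with $\gamma=1/(4s)$ for $q_s=\lceil16s^2\ln(m+1)\rceil$ rounds. In each round:
   - draw $\lceil\log 3q_s\rceil$ independent sets of $O(ns\ln 2s)$ points according to the current weights;
   - list one classifier for each sign pattern on each set;
   - use a listed classifier of edge at least $2\gamma$, or abandon this $s$ if there is none.
3. Return the shortest committee found.

**Theorem 1** *Algorithm 1 has approximation ratio $O(S\ln m+m/(nS))$. Its running time is $n^{O(n)}S^n$ times a fixed polynomial in the input length.*

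The proof is in Appendix 3. For $\alpha<1/2$, the choice $S=m^\alpha$ gives ratio $O(m^{1-\alpha})$ with exponent $\alpha n+O(1)$. The choice $S=\sqrt{m/(n\ln m)}$, available when $m\ge n\ln m$, gives Khachay's ratio with exponent $n/2+O(1)$.

### 5.2 Lower bound

In our reduction, the positive examples are random small integer combinations of $a_1,\dots,a_d$. The negative examples are such combinations plus $b$. Each number is represented by its residues modulo $n$ primes. For a close instance the two classes overlap, and a committee must memorize many random labels. For a far instance, a combination of waves separates them.

**Lemma 2** *Fix an integer $k\ge3$, and let $d$ be sufficiently large. For integers $2\le n\le\sqrt d$ and $1\le R\le d^2$, put*
$$\Delta=(5n^2R)^{\lceil d/n\rceil},\qquad m=\Delta^k .$$
*An instance of GSS($2n^2,R$) can be mapped in randomized time $m^{O(1)}$ to a sample of size $m$ in $\mathbb R^n$. With probability at least $0.9$, the sample is in general position and*
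$$OPT\le\Delta^9\ \text{ if the instance is far},\qquad OPT\ge m/\Delta^2\ \text{ if it is close}.$$

**Theorem 2** *Let $0<\alpha<1$.*

1. *Assume Hypothesis 2. For every $\kappa\ge1$ there is $c>0$, independent of $\alpha$, such that no uniform algorithm for MASC-GP has ratio $O(m^{1-\alpha})$ and running time*
$$O\big(2^{n^\kappa}\,m^{c\alpha n/\log n+\kappa}\big).$$
2. *Fix $n\ge2$ and $\tau\ge1$. If MASC-GP($n$) has an algorithm with ratio $O(m^{1-\alpha})$ and running time $O(m^\tau)$, then GSS($2n^2,1$) is solvable in time $O(2^{C\tau d\log n/(\alpha n)})$, where $C$ is an absolute constant.*

Both statements are proved in Appendix 4.

**Remark 2** Claim 1 with $\alpha=1/3$ covers every uniform algorithm with Khachay's ratio, whether or not it uses boosting.

Claim 2 is an unconditional reduction in fixed dimension. Suppose that GSS($K,1$) needs time $2^{d/(\log K)^{O(1)}}$ for all large constants $K$. Then $\tau\ge\alpha n/(\log n)^{O(1)}$ for each large $n$. We know of no algorithm contradicting this assumption, but it is less established than Hypothesis 2. Some decay in $K$ should be expected, since random subset sums of density $o(1)$ are solvable in subexponential time (Kirchner and Fouque 2015).

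## 6 Lower bounds under the Exponential Time Hypothesis

### 6.1 General scheme

Both reductions in this section pass from a formula to linear equations over $\mathbb F_2$, then to parity tests, and finally to points of $\mathbb R^n$.

**Definition 2** A *block system* is a nonempty affine subspace $Z\subset(\mathbb F_2^\Sigma)^M$, given by equations, such that every block $z_p$ of every $z\in Z$ has odd Hamming weight $|z_p|$. It is *good* if some $z\in Z$ has all blocks of weight 1. It is *$(D,\eta)$-bad* if every $z\in Z$ has at most $\eta M$ blocks of weight at most $D$.

**Lemma 3** *Fix $D\ge1$ and $\eta>0$. Given a 3-CNF formula with $v$ clauses, one can in polynomial time either detect that it is unsatisfiable or construct a block system with $|\Sigma|=O(1)$ and $v\le M\le v^{1+o(1)}$. The system is good if the formula is satisfiable, and $(D,\eta)$-bad otherwise. For $D=1$, one can take $M=O(v)$.*

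Now let $(u,y)$ be a random element of $\{0,1\}^d\times\{-1,1\}$, and put
$$G(w)=\mathbb E\,y(-1)^{u^Tw},\qquad w\in\{0,1\}^d .$$
Suppose $d=n\ell$, and index the coordinates by pairs $(i,j)$ with $1\le i\le n$ and $0\le j<\ell$. Take an even $B\ge4$ and put $N=B^\ell$. Define $x\in[-N,N]^n$ by
$$x_i=\sum_{j=0}^{\ell-1}\epsilon_{ij}u_{ij}B^j+\zeta_i, \tag{1}$$
where the $\epsilon_{ij}$ are independent fair signs and $\zeta$ is a $\frac1{16n}$-perturbation.

**Lemma 4**

1. *Every classifier satisfies $|\mathbb E\,y\varphi(x)|\le O(n\log(nN))\max_w|G(w)|$.*
2. *If $G\ge0$ everywhere and $B\ge4n$, then some classifier satisfies $\mathbb E\,y\varphi(x)\ge\max_wG(w)/(10nN^2)$.*
3. *If $B\ge8d$, then for each $w$ there is a wave whose value at $x$ always equals $(-1)^{u^Tw}$.*

Lemmas 3 and 4 are proved in Appendices 5 and 6.

### 6.2 One move of the committee construction game

**Theorem 3** *Assume Hypothesis 1. For every $0<\varepsilon<1/2$ there is $c>0$ such that the following holds for each sufficiently large fixed $n$. No algorithm with running time $O(m^{cn/\log n})$ distinguishes, for all large $m$, between samples in general position in $\mathbb R^n$ for which*

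(i) *some classifier has edge at least $m^{-\varepsilon}$;*

(ii) *every classifier has edge at most $m^{-1/2}\ln m$.*

The proof is in Appendix 7.

**Remark 3** Up to the logarithm, the edge in (ii) is the one attained on random labels. Thus, already in the first round of the game, it is hard to beat the level of sampling noise, even when edge $m^{-\varepsilon}$ is promised. The search in Algorithm 1 distinguishes the two cases in time $m^{\varepsilon n+O(1)}$. For fixed $\varepsilon$, the exponent is therefore tight up to a factor $O(\log n)$.

### 6.3 Committees of polynomially bounded length

**Theorem 4** *Assume Hypothesis 1, and let $0<\varepsilon<1/2$ and $C,\kappa\ge1$. No uniform algorithm for MASC-GP returns a committee of length $O(OPT^C\,m^{1/2-\varepsilon})$ in time $O\big(2^{n^\kappa}m^{n^{1-\varepsilon}+\kappa}\big)$.*

The proof is in Appendix 8. In particular, the theorem applies to the guarantee $O(OPT^2\ln m)$ of BoostedCommittee.

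## 7 Conclusions and future work

Under the stated hypotheses, the growth in running time that Khachay observed is inherent in the problem. Sampling halves the leading term of the exponent, but the exponent must remain almost linear in the dimension. Table 1 collects the bounds.

**Table 1** The exponent of $m$ in the running time. Upper bounds omit an additive constant, and uniform algorithms may spend a factor $2^{\mathrm{poly}(n)}$.

| Task | Upper bound | Lower bound | Setting of the lower bound |
|---|---|---|---|
| Ratio $O(m^{1-\alpha})$, $\alpha<1/2$ | $\alpha n$ | $\Omega(\alpha n/\log n)$ | Hypothesis 2, uniform |
| Ratio $O(\sqrt{m\ln m/n})$ | $n/2$ | $\Omega(n/\log n)$ | Hypothesis 2, uniform |
| Edge $m^{-\varepsilon}$ versus $m^{-1/2}\ln m$ | $\varepsilon n$ | $\Omega_\varepsilon(n/\log n)$ | Hypothesis 1, each large fixed $n$ |
| Length $\mathrm{poly}(OPT,\ln m)$ | $n$ (Khachay 2015) | $n^{1-o(1)}$ | Hypothesis 1, uniform |

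We leave three questions open.

(i) Can the factor $\log n$ between the upper and lower bounds be removed?

(ii) Does claim 1 of Theorem 2 follow from ETH? Our reduction sends unsolvable instances to samples with short committees, so it is unlikely to work when started from 3-SAT.

(iii) Does Theorem 4 have an analogue in each large fixed dimension? The main obstacle is that Lemma 3 gives $M=O(v)$ only for $D=1$.

## Appendix 1: Justification of Remark 1

Let $Q$ be a prime with $k^7\le Q\le2k^7$, and let $A$ be uniform in $\{0,\dots,Q-1\}^{k\times k}$. The LWE problem in normal form asks, given $A$, to distinguish $h=As+e \bmod Q$ from a uniform vector $h$. Here $s$ and $e$ have independent rounded Gaussian entries of width $3\sqrt k$. Regev (2009) and Applebaum et al. (2009) give a polynomial-time quantum reduction to this problem from GapSVP in dimension $k$ with factor $\tilde O(k^{7.5})$.

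Consider the system $As+e+Qw=h$ in $d=3k$ integer unknowns. In the first case, with probability $1-o(1)$ it has a solution with $\|s\|_\infty,\|e\|_\infty\le k$, and then $\|w\|_\infty\le k^2+2\le d^2$. For uniform $h$, a solution of maximum norm at most $d^3$ exists with probability at most $(2d^3+1)^{2k}Q^{-k}=o(1)$.

Multiply the $i$-th equation by $k^{13(i-1)}$ and add the results. On vectors of norm at most $d^3$, each residual is $O(k^{11})$. Hence on these vectors the single equation is equivalent to the system. Its coefficients have $O(k\log k)$ bits. So an $O(2^{\delta d})$-time algorithm for GSS($d,d^2$) solves LWE in time $O(2^{3\delta k})$. ∎

## Appendix 2: Proof of Lemma 1

1\. Write the wave as $g(\theta^Tx)$, and let $t_1<\dots<t_r$ be the values of $\theta^Tx$ on the set. On this set,
$$g(\theta^Tx)=\frac{g(t_1)+g(t_r)}2+\sum_{j<r}\frac{g(t_{j+1})-g(t_j)}2\operatorname{sign}\Big(\theta^Tx-\frac{t_j+t_{j+1}}2\Big).$$
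The variation of $g$ on $[-nN,nN]$ is $8nN$. So the coefficients have absolute sum at most $1+4nN\le5nN$.

2\. Expand $F$ by claim 1, absorb the signs into the classifiers, and normalize the coefficients. This gives a random classifier $\varphi$ with $\mathbb E\,y_i\varphi(x_i)\ge\mu=\beta/(5nN)$ for every $i$. By Hoeffding's inequality, $q$ independent copies fail to give a strict correct majority at $x_i$ with probability at most $e^{-q\mu^2/2}$. This is below $1/m$ when $q>2\mu^{-2}\ln m$. ∎

## Appendix 3: Proof of Theorem 1

If $OPT>S$, Property 1 gives ratio $O(m/(nS))$. Otherwise, consider the run with $s=OPT$. In each round some classifier $\varphi^*$ has edge at least $1/s$. Apply Property 4 with $\eta=1/(4s)$. For each drawn set, with probability at least $1/2$ the listed classifier with the same pattern as $\varphi^*$ has edge at least $1/s-2\eta=2\gamma$.

A round therefore fails with probability at most $1/(3q_s)$. By Property 2, with probability at least $2/3$ the run gives a committee of length $q_s=O(OPT\cdot S\ln m)$.

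The patterns on a drawn set are listed by adding one point at a time and testing both extensions of each pattern by linear programming. By Property 3, their number is $(O(s\ln2s))^n$. Since $(\ln2S)^n\le 2S\cdot n!$, the time bound follows. ∎

## Appendix 4: Proofs of Lemma 2 and Theorem 2

We have $\Delta\ge20^{\sqrt d}$. Hence $d$, $n$ and $\log m$ are all $\Delta^{o(1)}$, which we use freely.

**Construction.** Put $N=\Delta^2$, $s=nR$ and $E=\{-s,\dots,s\}^d$. Choose $p_1,\dots,p_n$ independently and uniformly among the primes not exceeding $N$. Let
$$\operatorname{res}:\mathbb Z\to H=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_n}$$
be the residue map. We identify $H$ with a subset of $\{0,\dots,N-1\}^n$.

To draw an example, choose a fair sign $y$ and a uniform $e\in E$. Take the point $\operatorname{res}(a^Te)$ if $y=1$, and $\operatorname{res}(a^Te+b)$ if $y=-1$. Draw $m$ independent examples and apply a $\Delta^{-3}$-perturbation.

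**Close instances.** Let $a^Tz=b$ with $\|z\|_\infty\le R$. Put $e'=e$ for positive examples and $e'=e+z$ for negative ones. In both cases the unperturbed point is $\operatorname{res}(a^Te')$. Call an example *ambiguous* if $e'\in E\cap(E+z)$. This has probability
$$\prod_j\Big(1-\frac{|z_j|}{2s+1}\Big)\ge\Big(1-\frac1{2n}\Big)^d\ge2^{-d/n}\ge\frac1\Delta .$$
By the Chernoff bound, with probability at least $0.99$ there are at least $m/(2\Delta)$ ambiguous examples.

Condition on the primes, all vectors $e'$ and the perturbation. The points are now fixed, while the labels of the ambiguous examples are independent fair signs. Let $q=\lfloor m/\Delta^2\rfloor$. By Property 3, majorities of at most $q$ classifiers realize at most $m^{(n+2)q}$ labelings. So one of them is correct with probability at most $m^{(n+2)q}\,2^{-m/(2\Delta)}<0.01$.

**Far instances.** There are at most $\Delta^n$ integer vectors $z$ with $\|z\|_\infty\le2n^2R$. For each of them, $a^Tz-b$ is a nonzero integer of absolute value at most $2^{2d^2}$. It therefore has at most $2d^2$ prime divisors. There are at least $N/(2\ln N)$ primes up to $N$, so all the $p_i$ divide it with probability at most $(4d^2\ln N/N)^n\le(10\Delta)^{-n}$. Thus, with probability at least $0.99$,
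$$\operatorname{res}(a^Tz)\ne\operatorname{res}(b)\quad\text{whenever }\|z\|_\infty\le2n^2R. \tag{2}$$
Assume (2). For a positive integer $L$ and $g\in H$, put
$$f_L(g)=\sum_{z\in\mathbb Z^d:\ \operatorname{res}(a^Tz)=g}\ \prod_{j=1}^d\max\{L-|z_j|,0\}.$$
This is the number of pairs $u,u'\in\{1,\dots,L\}^d$ with $\operatorname{res}(a^Tu)-\operatorname{res}(a^Tu')=g$. In particular,
$$f_s(0)\ge1,\qquad f_{(n+1)s}(0)\le((n+1)s)^{2d}\le\Delta^{2n}.$$
Hence we can fix $L\in\{2s,3s,\dots,(n+1)s\}$ with $f_{L-s}(0)\ge\Delta^{-2}f_L(0)$.

Being an autocorrelation, $f_L$ has nonnegative Fourier coefficients on $H$. So $f_L/f_L(0)$ is the restriction to $H$ of a convex combination $F$ of waves $\cos(2\pi\theta^Tx)$, where $\theta_i\in\{0,1/p_i,\dots,(p_i-1)/p_i\}$.

Let $e\in E$. Substituting $z+e$ for $z$ in the definition of $f_L$ gives
$$f_L(\operatorname{res}(a^Te))=\sum_{\operatorname{res}(a^Tz)=0}\ \prod_j\max\{L-|z_j+e_j|,0\}\ge f_{L-s}(0).$$
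On the other hand, $f_L(\operatorname{res}(a^Te+b))=0$. Indeed, a nonzero term $z$ would give $\operatorname{res}(a^T(z-e))=\operatorname{res}(b)$ with $\|z-e\|_\infty\le(n+2)s\le2n^2R$, contrary to (2).

Thus $F\ge\Delta^{-2}$ at the unperturbed positive points, and $F=0$ at the unperturbed negative ones. The perturbation changes $F$ by at most $2\pi n\Delta^{-3}\le\Delta^{-2}/4$. Since the constant 1 is a wave, Lemma 1 applies to $(F-\Delta^{-2}/2)/2$ with $\beta=\Delta^{-2}/8$. It gives $OPT=O(n^2\Delta^8\ln m)\le\Delta^9$. This proves Lemma 2.

**Proof of Theorem 2.** Take $k=\lceil12/\alpha\rceil$ and run the assumed algorithm on the sample of Lemma 2. For a far instance, it returns a committee of length $O(\Delta^9m^{1-\alpha})=O(m/\Delta^3)$. For a close instance, no committee is shorter than $m/\Delta^2$. So we solve GSS($2n^2,R$) with bounded error, and
$$\log m\le\frac{26\,d}{\alpha n}\log(5n^2R). \tag{3}$$
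For fixed $n$ and $R=1$, the total time is $m^{O(\tau)}$. This proves claim 2.

For claim 1, take $R=d^2$ and $n=\lfloor d^{1/(2\kappa+1)}\rfloor$. For large $d$ we have $2n^2\le d$, so the procedure solves GSS($d,d^2$). Also $\log(5n^2R)\le15\kappa\log n$, and (3) gives
$$\log m\le\frac{390\,\kappa\, d\log n}{\alpha n}=o(d).$$
Since $n^\kappa\le\sqrt d$, the total time is at most $2^{390c\kappa d+o(d)}$. For $c=\delta/(400\kappa)$, this contradicts Hypothesis 2. ∎

## Appendix 5: Proof of Lemma 3

In both constructions below, if the equations are inconsistent, we report that the formula is unsatisfiable.

**The case $D=1$.** Fix a power of two $r\ge8$ with $4/(r-1)\le\eta$. We use the following codes (Garcia and Stichtenoth 1996; Shum et al. 2001). For each $j\ge1$, one can construct in time polynomial in $M=(r-1)r^j$ a linear code $\mathcal C\subset\mathbb F_{r^2}^M$ with two properties:

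- its dimension is at least $r^j$;
- every nonzero word in the span $\mathcal C^2$ of coordinatewise products of two codewords has at most $4r^j$ zeros.

Specifically, the $j$-th field of the Garcia–Stichtenoth tower has genus at most $r^j$ and at least $M$ rational places besides $P_\infty$. The code evaluates the Riemann–Roch space of $2r^jP_\infty$ at these places.

Take the least $j$ with $r^j\ge2v$. Assign to each clause its own two positions $p,p'$ in an information set of $\mathcal C$. Put $\Sigma=\mathbb F_{r^2}\times\mathbb F_{r^2}$. The unknowns are a truth assignment over $\mathbb F_2$, words $f,g\in\mathcal C$ and $h\in\mathcal C^2$, and bits $z_{p\sigma}$. For a clause with literals $l_1,l_2,l_3$, impose
$$f_p=1+l_1,\quad g_p=1+l_2,\quad f_{p'}=h_p,\quad g_{p'}=1+l_3,\quad h_{p'}=0 .$$
For every position $1\le p\le M$, impose
$$\sum_{\sigma\in\Sigma}z_{p\sigma}\,(1,\sigma_1,\sigma_2,\sigma_1\sigma_2)=(1,f_p,g_p,h_p).$$
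All conditions are affine over $\mathbb F_2$. Let $Z$ be the projection of the solution set to $z$. The first coordinate of the last equation makes every block odd.

Given a satisfying assignment, choose $f$ and $g$ with the prescribed values, where $f_{p'}=f_pg_p$. Put $h=fg$, and let $z_p$ be the indicator of $(f_p,g_p)$. This shows that $Z$ is good.

Conversely, $|z_p|=1$ implies $h_p=f_pg_p$. If this happens at more than $\eta M\ge4r^j$ positions, then $h-fg\in\mathcal C^2$ is zero. Then $(1+l_1)(1+l_2)(1+l_3)=0$ for every clause, and the formula is satisfiable.

**General $D$.** Moshkovitz and Raz (2010) reduce the formula in polynomial time to a bipartite graph with $M=v^{1+o(1)}$ edges. Each edge $p$ carries a map $\psi_p:\Sigma\to\Sigma'$ between alphabets of constant size. A labeling of the vertices satisfies $p$ if $\psi_p$ sends the left label to the right one. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than the fraction $\eta/D$. Repeating all edges if necessary, we assume $M\ge v$.

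Give each edge a block $z_p\in\mathbb F_2^\Sigma$ of odd weight, and extend $\psi_p$ linearly to a map $\mathbb F_2^\Sigma\to\mathbb F_2^{\Sigma'}$. Require $z_p=z_{p'}$ for edges with a common left end, and $\psi_p(z_p)=\psi_{p'}(z_{p'})$ for edges with a common right end. A labeling that satisfies all edges makes this system good.

Now take any solution. Label each left vertex by a random element of the support of $z_p$, and each right vertex by a random element of the support of $\psi_p(z_p)$, where $p$ is any incident edge. Both supports have odd size, so they are nonempty. Every element of the second has a preimage in the first. Hence an edge with $|z_p|\le D$ is satisfied with probability at least $1/D$. For an unsatisfiable formula, there are therefore at most $\eta M$ such edges. ∎

## Appendix 6: Proof of Lemma 4

Let $x^0=x-\zeta$. For $\theta\in\mathbb R^n$, put $c_{ij}=\cos(2\pi\theta_iB^j)$. Let $w'$ have independent bits with $\mathbb E(-1)^{w'_{ij}}=c_{ij}$. Averaging over the signs in (1) gives
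$$\mathbb E\,y\,e^{2\pi\mathrm i\,\theta^Tx^0}=\mathbb E\,y\prod_{u_{ij}=1}c_{ij}=\mathbb E_{w'}G(w'). \tag{4}$$

1\. Conditioning on $\zeta$ only shifts the threshold of $\varphi$, so it suffices to bound $\mathbb E\,y\varphi(x^0)$. Consider the inequalities $\varphi(x)(c^Tx-c_0)\ge1$ in the unknowns $(c,c_0)$, for all integer points $x\in[-N,N]^n$. They define a nonempty pointed polyhedron. Apply Cramer's rule at a vertex and clear denominators. This gives an integer solution with entries at most $(n+1)!\,N^{n+1}$ in absolute value.

On these points, therefore, $c^Tx-c_0$ is a nonzero integer of absolute value less than some $U$ with $\log U=O(n\log(nN))$. The sign function, regarded as a square wave on $\mathbb Z_{2U}$, has Fourier coefficients of absolute sum $O(\log U)$. Hence $\varphi(x^0)$ is a combination of functions $e^{2\pi\mathrm i\,\theta^Tx^0}$ whose coefficients have this absolute sum. The claim follows from (4).

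2\. Given $w$, define $\theta\in[0,1]^n$ by $\theta_i=\sum_jw_{ij}/(2B^j)$. Since $B$ is even,
$$\theta_iB^j\equiv w_{ij}/2+t_{ij}\pmod 1,\qquad 0\le t_{ij}\le1/B. \tag{5}$$
Thus $w'_{ij}=w_{ij}$ with probability $\cos^2(\pi t_{ij})\ge1-\pi^2/B^2$. For $B\ge4n$, we obtain
$$\Pr[w'=w]\ge(1-n\pi^2/B^2)^\ell\ge2^{-\ell}\ge1/N .$$
As $G\ge0$, the quantity (4) is at least $G(w)/N$.

The perturbation is symmetric, and $|\theta^T\zeta|\le1/16$. So replacing $x^0$ by $x$ multiplies (4) by $\mathbb E\cos(2\pi\theta^T\zeta)\ge1/2$. Therefore $\mathbb E\,y\cos(2\pi\theta^Tx)\ge G(w)/(2N)$. Now apply claim 1 of Lemma 1 to the finite support of $x$.

3\. Take the same $\theta$. By (5), $\theta^Tx$ differs from $u^Tw/2$ modulo 1 by at most $d/B+1/16<1/4$. Hence $\operatorname{sign}\cos(2\pi\theta^Tx)=(-1)^{u^Tw}$. ∎

## Appendix 7: Proof of Theorem 3

**A filter for blocks of weight one.** Fix an integer $k\ge4$ with $\varepsilon(k^2-1)\ge3k+3$, and put
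$$P(X)=\prod_{i=2}^k\frac{X-2^{-i}}{1+2^{-i}}=\sum_{e=0}^{k-1}\lambda_eX^e .$$
The coefficients alternate in sign, so $\sum_e|\lambda_e|=|P(-1)|=1$. At $X=1/2$, each factor lies between $1/5$ and 1. Further, $P(2^{-j})=0$ for $2\le j\le k$, and $|P(2^{-j})|\le2^{-(2+\dots+k)}$ for $j>k$. With $\eta=2^{-k^2/2-1}$, we get
$$2^{-3k}\le P(1/2)\le1,\qquad |P(2^{-j})|\le\eta\quad(j\ge2).$$

Apply Lemma 3 with $D=1$ and this $\eta$, so that $M=O(v)$. Put
$$g(z)=\frac1M\sum_pP(2^{-|z_p|}).$$
If $Z$ is good, then $g(z)\ge2^{-3k}$ for some $z\in Z$. If $Z$ is bad, then $|g(z)|\le2\eta=2^{-k^2/2}$ for all $z\in Z$.

**Parity tests.** Choose a block $p$ uniformly and an exponent $e$ with probability $|\lambda_e|$. Include each symbol of $\Sigma$ in a set $T$ independently with probability $(1-2^{-e})/2$. The random function
$$\operatorname{sign}(\lambda_e)\,(-1)^{\sum_{\sigma\in T}z_{p\sigma}} \tag{6}$$
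has expectation $g(z)$.

Let $\ell=\lceil|\Sigma|M/n\rceil$ and $d=n\ell$. Fix an affine map $w\mapsto z(w)$ from $\mathbb F_2^d$ onto $Z$. Let $B$ be a power of 4 with $4n\le B<16n$, and put $N=B^\ell$ and $t=\log N$. Note that $t$ is even.

Multiply $t$ independent copies of (6) and substitute $z=z(w)$. The product has the form $y(-1)^{u^Tw}$ for an efficiently computable pair $(u,y)$. For this random pair,
$$G(w)=g(z(w))^t\ge0 .$$
Thus $\max G\ge N^{-3k}$ in the good case, and $\max G\le N^{-k^2/2}$ in the bad case.

**The sample.** Draw $m=N^{k^2-1}$ independent examples by (1). With probability at least $0.98$, they are in general position and satisfy the conclusion of Property 5. Here $n$ is fixed, and $N\to\infty$ as $v\to\infty$.

In the good case, claim 2 of Lemma 4 gives a classifier with
$$\mathbb E\,y\varphi(x)\ge\frac{N^{-3k-2}}{10n}\ge\frac{N}{10n}\,m^{-\varepsilon}.$$
Its edge on the sample is at least $m^{-\varepsilon}$ for large $v$.

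In the bad case, claim 1 of Lemma 4 bounds all these expectations by $O(n\log(nN))N^{-k^2/2}\le m^{-1/2}$. Every edge is then at most $m^{-1/2}\ln m$ for large $v$.

Finally, $\log m\le C_\varepsilon v\log n/n$ for $v\ge n$, where $C_\varepsilon$ does not depend on $n$. The sample is built in time $m^{O(1)}$. The assumed algorithm would therefore decide satisfiability in time
$$2^{C_\varepsilon\left(c+O(\log n/n)\right)v}.$$
For $c=\delta/(2C_\varepsilon)$ and large $n$, this contradicts Hypothesis 1. ∎

## Appendix 8: Proof of Theorem 4

Fix an integer $D\ge12$ with $\varepsilon(D-1)\ge6C+2$, and apply Lemma 3 with $\eta=(2/3)^D$. Replace each unknown $z_{p\sigma}$ by the sum of three new unknowns, called its *copies*. This defines an affine space $Z'$. Put
$$n=\lfloor v^{1/(2\kappa)}\rfloor,\qquad \ell=\lceil3|\Sigma|M/n\rceil,\qquad d=n\ell .$$
Fix an affine map from $\mathbb F_2^d$ onto $Z'$. Let $B$ be a power of two with $8d\le B<16d$, and put $N=B^\ell$, $t=\log N$ and $m=N^{D-1}$. For large $v$, we have $\sqrt v\le t\le v^{1+o(1)}/n\le M$. In particular, $n$ and $\log m$ are $N^{o(1)}$.

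Choose $t$ distinct blocks uniformly. For each chosen $p$ and each $\sigma$, independently with probability $1/2$, put one uniformly random copy of $z_{p\sigma}$ into a set $T$. As a function of $w\in\mathbb F_2^d$, the parity of the unknowns in $T$, written as a sign, has the form $y(-1)^{u^Tw}$. Draw $m$ independent examples from this distribution by (1). With probability at least $0.98$, they are in general position and satisfy the conclusion of Property 5.

**Good systems.** Take $z\in Z$ with all blocks of weight 1. Independently in each block, set one random copy of the nonzero unknown to 1, and set all other unknowns to 0. This gives a random element of $Z'$. Let $w$ be a preimage of it.

For any fixed $T$, each chosen block contributes a factor 1 or $1/3$ to the expected sign. Hence every example satisfies
$$y\,\mathbb E_w(-1)^{u^Tw}\ge3^{-t}.$$
By claim 3 of Lemma 4, $\mathbb E_w(-1)^{u^Tw}$ is the value at $x$ of a fixed convex combination of waves. Since $3^t<N^{1.6}$, Lemma 1 gives $OPT=O((nN3^t)^2\ln m)\le N^6$.

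**Bad systems.** Fix an element of $Z'$, and let $z\in Z$ be obtained by summing the copies. If $j$ copies of $z_{p\sigma}$ equal 1 and block $p$ is chosen, then $(p,\sigma)$ contributes the factor $1-j/3$ to the expected sign. So a chosen block contributes a factor $\phi_p\in[0,(2/3)^{|z_p|}]$.

The mean of $\phi_p$ over all blocks is at most $2(2/3)^D\le2^{-D/2}$. By Maclaurin's inequality, the mean product over $t$ distinct blocks is at most the $t$-th power of this mean. Thus $0\le G\le N^{-D/2}$.

By claim 1 of Lemma 4 and Property 5, every edge is $O(\sqrt{n\ln m/m})\le N/\sqrt m$. Property 2 now gives $OPT\ge\sqrt m/N$.

**Conclusion.** In the good case, the assumed algorithm returns a committee of length $O(N^{6C}m^{1/2-\varepsilon})=O(\sqrt m/N^2)$. It therefore decides satisfiability. The logarithm of the total running time is at most
$$\sqrt v+\big(n^{1-\varepsilon}+O(1)\big)\,v^{1+o(1)}/n=o(v),$$
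which contradicts Hypothesis 1. ∎
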